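\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1.0in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tau}{\mathrm T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

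\begin{document}

\title{On the Length and Oscillation of Algorithms that Select a Solution of a Monotone Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies how regular the trajectory of an algorithm can be when it must converge to a prescribed solution of a monotone inclusion, such as the best approximation solution. We allow any continuous selection rule that is consistent, meaning that its choice does not change when other solutions are discarded, and any deterministic or randomized black-box algorithm using forward and backward steps. In a separable Hilbert space of dimension at least three, we construct a convex function with Lipschitz gradient on which, almost surely, either the selected minimizer is not a weak accumulation point of the iterates, or both the iterates and their squared errors have infinite $p$-variation for every $p<2$. Hence no such algorithm can always find the selected solution while being quasi-Fej\'er monotone or having finite length. The result is sharp in three respects: (i) the best approximation solution of a three operator inclusion can be reached with finite quadratic variation; (ii) in the plane it can be reached with finite length; and (iii) in finite dimension, the Steiner point of a bounded solution set, a continuous but inconsistent selection, can be reached with finite length.
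\end{abstract}

\section{Introduction}

This work concerns algorithms that compute a distinguished solution of the inclusion
\begin{equation}\label{problem}
\text{Find}\quad x\in\HH\quad\text{such that}\quad 0\in(A_1+A_2+B)x
\end{equation}
in a separable real Hilbert space $\HH$. Here $A_1:\HH\to\HH$ is $\beta$-cocoercive, $A_2:\HH\to\HH$ is monotone and continuous, and $B:\HH\rightrightarrows\HH$ is maximal monotone. The closed convex solution set $Z:=\zer(A_1+A_2+B)$ is assumed to be nonempty.

Bello-Cruz and Hazaimah \cite{BH} proposed two projection variants of the forward-backward-half-forward method \cite{BD,Tseng} for \eqref{problem}, with $A_2$ uniformly continuous. Their {\bf Method 1} is Fej\'er monotone and converges weakly to some solution. Their {\bf Method 2} converges strongly to the {\em best approximation solution} $\Pi_Z(x^0)$, but the Fej\'er inequality is no longer available for it. In finite dimension weak and strong convergence coincide, so what {\bf Method 2} gains is the choice of the limit. We ask what that choice costs:
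\begin{quote}
Can an algorithm converge to the best approximation solution with an error that decreases up to summable perturbations, or along a trajectory of finite length?
\end{quote}
The concluding section of \cite{BH} suggests using other norms or Bregman distances. We therefore ask the same question for every criterion for choosing a solution.

\subsection{Selection Iterations and Their Trajectories}

Many iterations select a solution. The hybrid projection schemes of \cite{Haug,SS,BC01}, to which {\bf Method 2} belongs, converge to $\Pi_Z(x^0)$, and so do Halpern's iteration \cite{Halpern} and Tikhonov regularization. Viscosity, hybrid steepest descent and bilevel methods \cite{Moudafi,Yamada,Sabach} solve a second minimization problem or variational inequality over $Z$.

Methods that are not required to select can have very regular trajectories. Many are quasi-Fej\'er monotone \cite{Comb01}, a property that also covers the eventual monotonicity used in \cite{BH}; see \cite{Behling}. For convex minimization in $\RR^n$, the gradient flow, the proximal point method and the gradient method with short steps even have finite length whenever a minimizer exists \cite{MP,DDDL,BoD}.

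The closest negative results that we know concern one particular curve. Torralba \cite{Torralba} showed that the Tikhonov path of a convex function in the plane can have infinite length, and Bolte and Pauwels \cite{BP} gave examples with any finite order of smoothness. Finite length of such a path is a hypothesis in the tracking analysis of \cite{AC}. These examples do not restrict other algorithms, which need not follow the path. In fact, we show that in the plane the best approximation solution {\em can} always be reached with finite length. The known failures of strong convergence, such as \cite{Guler,BuiC}, also concern individual methods, and they need infinite dimension.

We call a rule $C\mapsto s(C)\in C$ on compact convex sets {\em consistent} if $s(C)\in C'\subseteq C$ implies $s(C')=s(C)$. The selection criteria of the methods above are continuous and consistent; see Section \ref{sec2}. Our results are the following.
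\begin{description}
\item[(i)] Let $\dim\HH\ge3$ and let $s$ be continuous and consistent. Let $\phi$ be a gauge with $\limsup_{r\downarrow0}\phi(r)/r^2=\infty$. For every randomized black-box algorithm there is a convex function $f$ with Lipschitz gradient such that, almost surely, either $s(\argmin f)$ is not a weak accumulation point of the iterates, or both the iterates and the squared errors have infinite $\phi$-variation (Theorem \ref{main}). If the algorithm always finds the selected solution, $f$ can be chosen with a unique minimizer.
\item[(ii)] For the best approximation solution, the condition on $\phi$ is exact. Moreover, finite length and quasi-Fej\'er monotonicity can be guaranteed if and only if $\dim\HH\le2$ (Corollary \ref{dichotomy}).
\item[(iii)] Consistency cannot be omitted. In $\RR^n$, the Steiner point of a bounded solution set can be reached with finite length (Remark \ref{steiner}).
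\end{description}
The algorithms in (i) have unlimited memory, need not be continuous, and are not subject to a linear span condition.

The proof of (i) has two main ingredients. The first is geometric. By counting lines, we show that any continuous consistent rule can be forced to make order $a^{-2}$ lateral moves of size $a$ along nested planar convex sets. The second is a resisting oracle in the tradition of \cite{NY}, which uses a third coordinate to hide the solution set from the queries.

Section \ref{sec2} collects background and elementary properties of selection rules. Section \ref{sec3} describes the class of algorithms and two members of it, {\bf Method 3} and {\bf Method 4}. Section \ref{sec4} proves the lower bound and then the matching convergence results, and Section \ref{sec5} closes with some comments.

\section{Preliminaries}\label{sec2}

We write $\BB[x;r]$ for a closed ball, $[x,y]$ for a segment, $\Pi_C$ for the projection onto a nonempty closed convex set $C$, and $J_{\alpha B}:=(\mathrm{Id}+\alpha B)^{-1}$. A {\em disc} is a closed planar disc of positive radius. The following facts can be found in \cite{HP}.

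\begin{proposition}\label{facts}
{\bf(i)} If $z\in C$, then $\|z-\Pi_C(x)\|^2\le\|z-x\|^2-\|\Pi_C(x)-x\|^2$.

\noindent{\bf(ii)} The graph of $B$ is closed, $J_{\alpha B}$ is nonexpansive, and $J_{\alpha B}(x)\to\Pi_{\overline{\dom B}}(x)$ as $\alpha\downarrow0$.

\noindent{\bf(iii)} Let $g:\HH\to\RR$ be convex and continuous. Its Moreau envelope $f:=\min_y\{g(y)+\frac12\|\cdot-y\|^2\}$ is convex, has a $1$-Lipschitz gradient, and has the same infimum and minimizers as $g$. If $v\in\partial g(y)$, then $\nabla f(y+v)=v$ and $f(y+v)=g(y)+\frac12\|v\|^2$.
\end{proposition}

\begin{definition}
A {\em gauge} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. It is {\em superquadratic} if $\limsup_{r\downarrow0}\phi(r)/r^2=\infty$. The {\em $\phi$-variation} of a sequence $(y^k)_{k\in\NN}$ in a normed space is
\[
\Var_\phi(y^k):=\sup_{n,\ k_0<\dots<k_n}\ \sum_{i=1}^n\phi\big(\|y^{k_i}-y^{k_{i-1}}\|\big).
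\]
For $\phi(r)=r^p$ with $p>0$ this is the {\em $p$-variation}, and for $p=1$ it is the {\em length}.
\end{definition}

A sequence is {\em quasi-Fej\'er monotone} with respect to $Z$ if for every $z\in Z$ there is a summable sequence $\varepsilon_k\ge0$ with $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\varepsilon_k$. This is type III, the weakest notion in \cite{Comb01}. A nonnegative sequence with summable increases also has summable decreases. So the property says exactly that $(\|x^k-z\|^2)_{k\in\NN}$ has finite $1$-variation for every $z\in Z$. In particular, it follows from finite length.

\begin{definition}
A {\em selection rule} assigns to each nonempty compact convex set $C\subseteq\HH$ a point $s(C)\in C$. Its continuity refers to the Hausdorff distance. It is {\em consistent} if $s(C)\in C'\subseteq C$ implies $s(C')=s(C)$.
\end{definition}

Consistency is Nash's axiom of independence of irrelevant alternatives \cite{Nash}. The main examples are:
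\begin{description}
\item[(a)] the minimizer over $C$ of a continuous strictly quasiconvex function on $\HH$, for instance the distance to $x^0$ in an equivalent strictly convex norm, or the Bregman distance to $x^0$ generated by a differentiable strictly convex function;
\item[(b)] the point $x\in C$ with $\la\Psi x,y-x\ra\ge0$ for all $y\in C$, where $\Psi:\HH\to\HH$ is continuous and strictly monotone.
\end{description}
Both rules are clearly consistent. They are also continuous: if $C_n\to C$, then $(s(C_n))_{n\in\NN}$ is relatively compact, its accumulation points solve the problem over $C$, and that problem has only one solution.

Given a rule $s$, define for points $x,y$ and compact convex sets $K,L$
\[
x\ll y\iff s([2x-y,x])\ne x,\qquad\quad
K\prec L\iff s([x,y])=x\ \text{ for all }x\in K,\ y\in L .
\]
In example (a), $x\ll y$ means that the criterion decreases when one moves from $x$ directly away from $y$. The set $L$ may be empty. If $s$ is continuous, then $x\ll y$ is an open condition on $(x,y)$.

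\begin{lemma}\label{rules}
Let $s$ be continuous and consistent. All sets below are compact and convex, and only $L$ may be empty.

\noindent{\bf(i)} If $S'\subseteq S$ are segments, then $s(S')$ is the point of $S'$ nearest to $s(S)$.

\noindent{\bf(ii)} Let $x\ne y$, and let $S$ be a nondegenerate segment of the line through $x$ and $y$ that has $x$ in its relative interior. Then $x\ll y$ if and only if $\la s(S)-x,y-x\ra<0$. In particular, $x\ll y$ depends only on $x$ and the direction of $y-x$, and it implies $s([x,y])=x$.

\noindent{\bf(iii)} If $K\prec L$, then $s(\conv(K\cup L))=s(K)$.

\noindent{\bf(iv)} If $K\prec L$, $K'\prec L'$ and $K'\cup L'\subseteq K$, then $K'\prec\conv(L'\cup L)$.
\end{lemma}

\begin{proof}
(i) Identify $S$ with a real interval and write $S'=[a,b]$. If $s(S)\in S'$, use consistency. Otherwise, say $s(S)<a$. The function $r\mapsto s([r,b])$ is continuous. It equals $s(S)$ at $r=s(S)$ and is at least $a$ at $r=a$. Thus $s([r,b])=a$ for some $r\le a$, and consistency gives $s(S')=a$.

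(ii) Apply (i) inside a segment containing both $S$ and $[2x-y,y]$.

(iii) Assume $L\neq\varnothing$. The point $z:=s(\conv(K\cup L))$ lies on a segment $[x,y]$ with $x\in K$ and $y\in L$. By consistency, $z=s([x,y])=x\in K$, and hence $z=s(K)$.

(iv) Let $x\in K'$. Two applications of (iii) give $s(\conv(\{x\}\cup L'\cup L))=s(\conv(\{x\}\cup L'))=x$. By consistency, $s([x,y])=x$ for all $y\in\conv(L'\cup L)$.
\end{proof}

\section{The Conceptual Black-Box Algorithm}\label{sec3}

Let $\mathcal S$ be the class of convex functions $f:\HH\to\RR$ with a $1$-Lipschitz gradient, minimum value $0$, and a compact set of minimizers. For $f\in\mathcal S$ the operator $\nabla f$ is $1$-cocoercive. It can therefore play the role of any one of $A_1,A_2,B$ in \eqref{problem}, with the other two equal to zero. The lower bound uses only these instances, and it applies to the following scheme.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
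\noindent{\bf Black-Box Algorithm.}

\medskip
\noindent{\bf Step 0. (Initialization):} Fix $x^0\in\HH$ and draw $\omega$ from a probability space $(\Omega,\PP)$.

\medskip
\noindent{\bf Step 1. (Query):} For $k\ge1$, choose $(q^k,\lambda_k)\in\HH\times[0,\infty)$ as a measurable function of $\omega$ and the previous answers. Receive the answer
\[
\big(p^k,\ f(p^k),\ \nabla f(p^k)\big),\qquad p^k:=J_{\lambda_k\nabla f}(q^k).
\]
\noindent{\bf Step 2. (Iterate):} Choose $x^k\in\HH$ as a measurable function of $\omega$ and the first $k$ answers.
\end{minipage}}\end{center}

The choice $\lambda_k=0$ is a forward step and $\lambda_k>0$ is a backward step. The algorithm is {\em deterministic} if $\Omega$ is a singleton, and then no measurability is required. Backtracking and other inner loops are covered by repeating the current iterate, which changes neither accumulation points nor variations. Query points do not have to be iterates and are not counted in the variation.

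To show that the lower bound is sharp, we use two methods for the general problem \eqref{problem}. Both are built on the halfspaces of \cite{BH}, with the backtracking restarted at every point. Put $A:=A_1+A_2$. Take $\theta,\delta,\bar\delta\in(0,1)$ with $\delta+\bar\delta<1$, and $0<\alpha_{-1}\le4\beta\bar\delta$. Given $x\in\HH$, let $\alpha(x)$ be the largest $\alpha\in\{\alpha_{-1}\theta^j\mid j=0,1,\dots\}$ for which $\bar x:=J_{\alpha B}(x-\alpha Ax)$ satisfies
\begin{equation}\label{test}
\alpha\la A_2x-A_2\bar x,x-\bar x\ra\le\delta\|x-\bar x\|^2 .
\end{equation}
With $\alpha=\alpha(x)$, define
\begin{equation}\label{half}
\Tau(x):=\big\{y\in\HH\ \big|\ \la x-\bar x-\alpha(A_2x-A_2\bar x),\,y-\bar x\ra\le\bar\delta\|x-\bar x\|^2\big\}.
\end{equation}
This computation also decides whether $x\in Z$, which holds exactly when $\bar x=x$.

\medskip
\noindent{\bf Method 3.} Set $x^{k+1}:=\Pi_{\Tau(x^0)\cap\dots\cap\Tau(x^k)}(x^0)$.

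\medskip
\noindent This is {\bf Method 2} with all halfspaces retained, which is the known shrinking projection device \cite{TTK}.

\medskip
\noindent{\bf Method 4} (for $\HH=\RR^2$). Fix a dense sequence $(q^i)_{i\in\NN}$ and put
\begin{equation}\label{outer}
O_k:=\Tau(q^0)\cap\dots\cap\Tau(q^k),\qquad y^k:=\Pi_{O_k}(x^0).
\end{equation}
Let $k_0:=0$. For $j\ge1$ set $x^j:=y^{k_j}$, where $k_j$ is the first $k>k_{j-1}$ that passes one of two tests:
\begin{description}
\item[(T1)] the solutions among $q^0,\dots,q^k$ do not lie on a line, and one of them, $q$, satisfies $\|q-x^0\|^2\le\|y^k-x^0\|^2+4^{-j}$;
\item[(T2)] the area of $O_k\cap\BB[x^0;j]$ is at most $16^{-j}$.
\end{description}
{\bf Method 4} serves to settle an existence question, and no efficiency is claimed for it.

\section{Convergence Analysis}\label{sec4}

We begin with the geometric fact behind the exponent $2$. It provides a ladder with order $a^{-2}$ rungs of width $2a$, in which every point of a rung is preferred to the convex hull of the higher rungs. The rule need not be smooth or come from an objective function.

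\begin{proposition}\label{ladder}
Let $s$ be a continuous consistent rule on $\RR^2$ and let $V$ be a disc. There are Cartesian coordinates $(u,h)$, a horizontal segment $W\subset\inte V$ of length $w\in(0,1)$, and $c>0$ with the following property. For every sufficiently small $a>0$ there are $N\ge c/a^2$ segments $R_1,\dots,R_N\subset\inte V$, all projecting onto the same interval of length $2a$ of the $u$-axis, such that
\begin{equation}\label{ladder-eq}
x\ll y\qquad\text{for all } x\in R_i,\quad y\in\conv(R_{i+1}\cup\dots\cup R_N\cup W),\quad 1\le i\le N.
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: coordinates.} Take a nondegenerate segment $S\subset\inte V$ and an endpoint $y\ne s(S)$. The midpoint $o$ of $[s(S),y]$ satisfies $o\ll y$. Put the origin at $o$ and let the $h$-axis point to $y$. By openness and Lemma \ref{rules}(ii), there are $M\ge1$ and a disc $D\subset\inte V$, centered at $o$ and of radius less than $1$, such that
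\begin{equation}\label{cone}
x\ll x+(\xi,\eta)\qquad\text{if } x\in D,\quad(\xi,\eta)\ne0,\quad\eta\ge M|\xi|.
\end{equation}
Choose $w>0$ with $[-w,2w]\times[-w,9Mw]\subset\inte D$, and set $W:=[0,w]\times\{9Mw\}$.

{\em Step 2: comparison of lines.} For a nonvertical line $\ell$, let $U(\ell)$ be the abscissa of $s(\ell\cap\{|u|\le1\})$. Let $x=(u,h)\in D$ and $y$ lie on $\ell$. By Lemma \ref{rules}(ii), if $y$ is to the right of $x$, then $x\ll y$ means $U(\ell)<u$. If $y$ is to the left of $x$, it means $U(\ell)>u$.

Suppose that $\ell$ and $\ell'$ meet at $x=(u,h)\in\inte D$ and that $\ell'$ has the larger slope. We claim that
\begin{equation}\label{compare}
U(\ell)\le u\ \Longrightarrow\ U(\ell')\le u,\qquad\qquad U(\ell')\ge u\ \Longrightarrow\ U(\ell)\ge u .
\end{equation}
Consider a small triangle in $D$ bounded by $\ell$, $\ell'$ and a vertical line to the right of $x$. By \eqref{cone}, each vertical chord selects its lower endpoint. By consistency, the point selected in the triangle therefore lies on the lower side, which is part of $\ell$. If $U(\ell)\le u$, this point is $x$, by Lemma \ref{rules}(i). Then the upper side selects $x$ as well, so $U(\ell')\le u$. A triangle to the left of $x$ gives the second implication.

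{\em Step 3: counting.} Let $a\in(0,1)$ be small, and consider the grid of slopes $ja$ with $j\in\mathbb Z$ and $|j|\le\lceil M/a\rceil$. There are at most $5M/a$ of them, and their absolute values are at most $2M$. Call a slope {\em undecided} at $x=(u,h)$ if the line $\ell$ through $x$ with this slope satisfies $|U(\ell)-u|<3a$.

Fix a slope. The intercepts of the lines that meet $[0,w]^2$ fill an interval of length at most $3Mw$. On each such line, the points where the slope is undecided have abscissas in an interval of length $6a$. So the slope is undecided on a relatively open subset of $[0,w]^2$ of area at most $18Maw$. Summing over the slopes, the average number of undecided slopes on the square is at most $\kappa_0:=90M^2/w$. This bound does not depend on $a$.

By Fubini's theorem and Markov's inequality, there are $u_0\in[0,w]$ and a set $H\subseteq[0,w]$ of measure at least $w/2$ such that at most $2\kappa_0$ slopes are undecided at $(u_0,h)$ for each $h\in H$. Put $\kappa:=2\kappa_0+1$. For small $a$, the parts of the grid lines through these points with $|u-u_0|\le3a$ lie in $\inte D$.

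Fix $h\in H$ and consider the grid lines through $(u_0,h)$. By \eqref{cone}, the one with the smallest slope has $U>u_0+3a$, and the one with the largest slope has $U<u_0-3a$. Let $\sigma_h^-$ be the largest grid slope with $U\ge u_0+3a$. Let $\sigma_h^+$ be the smallest grid slope above $\sigma_h^-$ with $U\le u_0-3a$. All slopes strictly between them are undecided. The corresponding lines $\ell_h^\pm$ thus satisfy
\begin{equation}\label{pair}
U(\ell_h^+)\le u_0-3a,\qquad U(\ell_h^-)\ge u_0+3a,\qquad0<\sigma_h^+-\sigma_h^-\le\kappa a .
\end{equation}

{\em Step 4: one rung.} Let $R(h)$ be the part of $\ell_h^-$ over $[u_0-a,u_0+a]$, raised by $2\kappa a^2$. For small $a$ it is contained in $[-w,2w]^2$. Each point $x$ of $R(h)$ lies above each of $\ell_h^\pm$ by an amount between $\kappa a^2$ and $3\kappa a^2$. We claim that
\begin{equation}\label{wide}
x\ll x+v\quad\text{for all}\quad v\in\Gamma_h:=\big\{(\xi,\eta)\ne0\ \big|\ \eta-\sigma_h^-\xi\ge4\kappa a|\xi|\big\}.
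\end{equation}
For $\xi=0$ this follows from \eqref{cone}. Otherwise, let $u$ be the abscissa of $x$ and let $\ell$ be the line through $x$ with direction $v$. If $\xi>0$, the slope of $\ell$ is at least $\sigma_h^++3\kappa a$, so $\ell$ meets $\ell_h^+$ at an abscissa $u'\in[u-a,u)$. Then \eqref{pair} and \eqref{compare} give $U(\ell)\le u'<u$. If $\xi<0$, the slope is at most $\sigma_h^--4\kappa a$, so $\ell$ meets $\ell_h^-$ at an abscissa $u'\in(u,u+a]$, and $U(\ell)\ge u'>u$. This proves \eqref{wide}.

{\em Step 5: ordering the rungs.} Let $h,h'\in H$. If $\sigma_{h'}^--\sigma_h^+>|h-h'|/(2a)$, then $\ell_h^+$ and $\ell_{h'}^-$ meet at an abscissa $u'$ with $|u'-u_0|<2a$. Then \eqref{compare} gives $U(\ell_{h'}^-)\le u'$, contrary to \eqref{pair}. Since the roles of $h$ and $h'$ can be exchanged, we obtain
\[
|\sigma_{h'}^--\sigma_h^-|\le\kappa a+\frac{|h-h'|}{2a}.
\]
If $h'-h\ge18\kappa a^2$, it follows that $R(h')$ lies above $R(h)$ by at least $(h'-h)/2-\kappa a^2\ge8\kappa a^2$. As abscissas on the rungs differ by at most $2a$, this gives $R(h')\subset x+\Gamma_h$ for all $x\in R(h)$.

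We also have $W\subset x+\Gamma_h$ once $4\kappa a\le1$. Indeed, a vector from $x$ to $W$ has $|\xi|\le2w$ and $\eta\ge9Mw-2w>(2M+1)2w$.

A maximal $18\kappa a^2$-separated subset of $H$ has at least $w/(72\kappa a^2)$ points. List their rungs in increasing order of $h$. Since each $\Gamma_h$ is convex, \eqref{wide} yields \eqref{ladder-eq} with $c:=w/(72\kappa)$.
\end{proof}

\subsection{Construction of the Test Problems}

In this subsection and the next, $\dim\HH\ge3$ and a {\bf Black-Box Algorithm} is fixed. We identify a three-dimensional subspace $E\subseteq\HH$ isometrically with $\RR\times\RR^2$.

A {\em chain} is a nested sequence $C_0\supseteq C_1\supseteq\cdots$ of subsets $C_n=I_n\times K_n$ of the unit ball of $E$. Here the $I_n$ are nondegenerate compact intervals whose lengths tend to $0$, and the $K_n$ are nonempty, compact and convex. To a chain we associate
\begin{equation}\label{hard}
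Z:=\bigcap_nC_n,\qquad g:=\sup_n2^{-n}\dist(\cdot,C_n)^2,\qquad f:=\min_y\Big\{g(y)+\tfrac12\|\cdot-y\|^2\Big\}.
\end{equation}
The set $Z$ has the form $\{t\}\times K$. The function $g$ is convex and satisfies $0\le g\le\dist(\cdot,Z)^2$, so it is continuous. It vanishes exactly on $Z$. By Proposition \ref{facts}(iii), $f\in\mathcal S$ and $\argmin f=Z$.

Running the algorithm on a chain means running it on this $f$. A chain is {\em regular} if, almost surely, no query point $q^k$ lies in $Z$. A finite initial part of a chain is called a {\em list}.

\begin{lemma}\label{freeze}
{\bf(i)} Given a chain and a query $(q,\lambda)$ with $q\notin Z$, there is $n$ such that all chains beginning with $C_0,\dots,C_n$ give the same answer.

\noindent{\bf(ii)} Given a regular chain, $k\in\NN$ and $\tau>0$, for all large $n$ there is an event of probability at least $1-\tau$ on which the following holds. All chains beginning with $C_0,\dots,C_n$ produce the same first $k$ queries and the same $x^0,\dots,x^k$, and $q^1,\dots,q^k\notin C_n$.

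\noindent{\bf(iii)} Every list ending with $I\times K$ extends to a regular chain with $Z=\{t\}\times K$ for some $t\in I$.
\end{lemma}

\begin{proof}
(i) Let $y:=J_{(1+\lambda)\partial g}(q)$ and $v:=(q-y)/(1+\lambda)\in\partial g(y)$. By Proposition \ref{facts}(iii), the answer is
\begin{equation}\label{answer}
\big(y+v,\ g(y)+\tfrac12\|v\|^2,\ v\big).
\end{equation}
If $y\in Z$, then $0\le g\le\|\cdot-y\|^2$ forces $v=0$ and hence $q\in Z$. So $g(y)>0$. Choose $n$ with
\begin{equation}\label{depth}
2^{-n}(\|y\|+1)^2<g(y)\qquad\text{and}\qquad q\notin C_n .
\end{equation}
For any chain, the terms of index at least $n$ in \eqref{hard} are bounded by $2^{-n}(\|\cdot\|+1)^2$. Thus all chains beginning with $C_0,\dots,C_n$ have the same function $g$ near $y$. They have the same subdifferential at $y$, and so they give the same answer \eqref{answer}.

(ii) The probability that \eqref{depth} holds for each of the first $k$ queries tends to $1$ as $n\to\infty$. On this event, apply (i) to the queries in turn.

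(iii) For $t$ in the middle-thirds Cantor set of $I$, extend the list by the sets $I^i(t)\times K$, $i\ge1$, where $I^i(t)$ is the Cantor interval of generation $i$ containing $t$. The resulting solution set is $Z_t=\{t\}\times K$.

Fix $\omega$ and $k$, and let $X$ be the set of parameters $t$ for which $q^k$ is the first query point in $Z_t$. Let $t\in X$. By (i), all parameters $t'$ near $t$ produce the same first $k-1$ answers, and hence the same $q^k$. The first coordinate of this point is $t$, so $t'\notin X$ for $t'\ne t$. Thus $X$ consists of isolated points and is countable.

For each $\omega$, therefore, only countably many $t$ admit a query point in $Z_t$. This settles the deterministic case. In general, $g$ depends continuously on $t$, uniformly on bounded sets. So the answer \eqref{answer} is jointly continuous in $(t,q,\lambda)$, and the queries are jointly measurable in $(t,\omega)$. By Fubini's theorem, the chain is regular for almost every $t$ with respect to the Cantor measure.
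\end{proof}

\subsection{Oscillation of the Black-Box Algorithm}

Fix a continuous consistent rule $s$ on $\HH$ and a superquadratic gauge $\phi$. The identity $s(\{t\}\times K)=(t,s_t(K))$ defines consistent rules $s_t$ on $\RR^2$, which are jointly continuous in $(t,K)$. We write $K\prec_IL$ if $K\prec L$ holds for every $s_t$ with $t\in I$.

A {\em position} $P$ consists of a list, a disc $V$, and a possibly empty compact convex set $L\subset\RR^2$, such that the list ends with $I\times\conv(V\cup L)$ and $V\prec_IL$. We call $(I,V,L)$ the {\em data} of $P$. The disc is where the selected solution will lie, and $L$ is kept in the solution set for later use. By Lemma \ref{rules}(iii),
\begin{equation}\label{inV}
s_t(\conv(V\cup L))\in V\qquad\text{for all }t\in I.
\end{equation}
A position with data $(I',V',L')$ {\em refines} $P$ if its list begins with that of $P$, $V'\subseteq V$ and $L'\supseteq L$. This relation is reflexive and transitive.

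A chain is {\em admissible} for $P$ if it is regular, begins with the list of $P$, and its set $Z=\{t\}\times K$ satisfies $L\subseteq K$ and $s_t(K)\in V$. Admissible chains exist by Lemma \ref{freeze}(iii) and \eqref{inV}. For a given chain, let $\mathcal G$ be the event that $s(Z)$ is an accumulation point of $(\Pi_E(x^k))_{k\in\NN}$. Define
\[
\pi(P):=\sup\{\PP(\mathcal G)\mid\text{chains admissible for }P\},\qquad
\underline\pi(P):=\inf\{\pi(P')\mid P'\text{ refines }P\}.
\]
The next lemma shows that an algorithm which finds the selected solution with a certain probability can be made to oscillate with almost the same probability.

\begin{lemma}\label{phase}
Let $P$ be a position with data $(I,V,L)$ and let $m\ge2$ be an integer. There are a refinement $P'$, with a longer list and data $(I',V',L)$ satisfying $\diam(I'\times V')\le1/m$, and an event $F$ with $\PP(F)\ge\underline\pi(P)-5/m$, such that the following hold for every chain beginning with the list of $P'$:

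\noindent{\bf(i)} with probability at least $1-1/m$, none of $q^1,\dots,q^m$ lies in $Z$;

\noindent{\bf(ii)} on $F$, there is $k\ge m$ with $\dist(\Pi_E(x^k),I\times V)\le1/m$;

\noindent{\bf(iii)} on $F$, $\Var_\phi(x^k)\ge m$ and $\Var_\phi(\|x^k-z\|^2)\ge m$ for all $z\in I'\times V'$.
\end{lemma}

\begin{proof}
{\em Step 1: targets.} Fix $t_0\in I$ and apply Proposition \ref{ladder} to $s_{t_0}$ and $V$. The constants $c$ and $w$ do not depend on $a$, and $\phi$ is superquadratic. So there are arbitrarily small $a\in(0,1)$ such that
\begin{equation}\label{choice}
\frac{cw^2}{16m^6}\,\frac{\phi(b)}{b^2}\ge m,\qquad\text{where}\quad b:=\frac{aw}{2m^2}.
\end{equation}
Fix a sufficiently small such $a$. After discarding fewer than $m$ rungs, $N$ is a multiple of $m$ and $N\ge c/(2a^2)$. Divide $\{1,\dots,N\}$ into blocks of $m$ consecutive indices. Choose points $p_i\in R_i$ whose abscissas, within each block, are pairwise at least $2a/m$ apart.

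For $0<r\le a/(4m)$, define the interval $\hat I:=I\cap[t_0-r,t_0+r]$ and the planar sets $V_i:=\BB[p_i;r]$ and $\hat W:=W+\BB[0;r]$. The condition $s_t([2x-y,x])\ne x$ is open in $(t,x,y)$. By \eqref{ladder-eq} and compactness, we can choose $r$ so small that $V_i,\hat W\subset V$ and
\[
V_i\prec_{\hat I}\conv(V_{i+1}\cup\dots\cup V_N\cup\hat W)\qquad(1\le i\le N).
\]
Put $L_i:=\conv(V_{i+1}\cup\dots\cup V_N\cup\hat W\cup L)$ for $0\le i\le N$. For $i\ge1$ we have $L_{i-1}=\conv(V_i\cup L_i)$, and Lemma \ref{rules}(iv) gives $V_i\prec_{\hat I}L_i$.

{\em Step 2: presenting the targets in turn.} Append $\hat I\times L_0$ to the list of $P$. Together with $V_1$ and $L_1$, this defines a refinement $P_1$ of $P$. Set $k_0:=m$.

Suppose that $k_{i-1}$ and a refinement $P_i$ of $P$ with sets $V_i,L_i$ are given. Choose an auxiliary chain that is admissible for $P_i$ and has $\PP(\mathcal G)>\underline\pi(P)-1/m$. Its selected solution lies in $\hat I\times V_i$. Hence there is $k_i>k_{i-1}$ such that, on this chain, the event
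\[
G_i:=\big\{\dist(\Pi_E(x^k),\hat I\times V_i)\le r\ \text{ for some }k\in(k_{i-1},k_i]\big\}
\]
has probability at least $\underline\pi(P)-1/m$. On $G_i$, call the first such $k$ the {\em visit} to target $i$.

Apply Lemma \ref{freeze}(ii) with $k=k_i$, $\tau=1/(mN)$, and $n$ beyond the list of $P_i$. Keep the auxiliary chain up to $C_n=I_n\times K_n$ and append $I_n\times L_i$. This is allowed because admissibility gives $L_i\subseteq K_n$. If $i<N$, the new list together with $V_{i+1}$ and $L_{i+1}$ defines a refinement $P_{i+1}$ of $P$.

After $N$ rounds, let $F_0$ be the intersection of the $N$ events provided by Lemma \ref{freeze}(ii). Then $\PP(F_0)\ge1-1/m$. On $F_0$, every chain beginning with the current list reproduces the run on the $i$-th auxiliary chain up to time $k_i$, for every $i$. Since $k_1>m$, assertion (i) follows.

{\em Step 3: many lateral moves.} Let $Y\in[0,1]$ be the fraction of the events $G_1,\dots,G_N$ that occur. Since $\mathbb EY\le2/m+\PP(Y\ge2/m)$, the event $F_1:=F_0\cap\{Y\ge2/m\}$ satisfies $\PP(F_1)\ge\underline\pi(P)-4/m$. On $F_1$ at least one visit occurs, which gives (ii).

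On $F_1$, let $\nu$ be the number of blocks with at least two visited targets. Then $2N/m\le N/m+\nu m$, so $\nu\ge N/m^2$. In each of these blocks, take the first two visits $k<k'$. The resulting $\nu$ time intervals $[k,k']$ are disjoint. For each pair, the $u$-coordinates of $\Pi_E(x^k)$ and $\Pi_E(x^{k'})$ differ by at least $2a/m-4r\ge a/m$. In particular, $\|x^{k'}-x^k\|\ge b$.

{\em Step 4: placing the solution.} Fix $t_1$ in the last interval of the current list, and take $z_1,\dots,z_m\in\{t_1\}\times W$ with spacing $w/m$. For each pair $(k,k')$ from Step 3, the function
\[
\Delta(z):=\|x^{k'}-z\|^2-\|x^k-z\|^2\qquad(z\in E)
\]
is affine, with gradient $-2\Pi_E(x^{k'}-x^k)$ of norm at most $8$. Because $W$ is horizontal,
\[
|\Delta(z_l)-\Delta(z_{l'})|\ge2\cdot\frac am\cdot\frac wm=4b\qquad(l\ne l').
\]
Say that $l$ {\em spoils} the pair if $|\Delta(z_l)|<2b$. Each pair is spoiled by at most one $l$. For each outcome in $F_1$, therefore, at most one $l$ spoils more than half of the pairs. Choose a nonrandom $l$ for which this happens with probability at most $1/m$, and remove those outcomes from $F_1$. The remaining event $F$ has $\PP(F)\ge\underline\pi(P)-5/m$.

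Choose a nondegenerate compact subinterval $I'$ of the last interval and a disc $V'\subset\hat W$ such that $z_l\in I'\times V'$ and $\diam(I'\times V')\le b/8\le1/m$. Append $I'\times\conv(V'\cup L)$ to the list. Since $V'\subset V$, this defines a refinement $P'$ of $P$ with data $(I',V',L)$.

On $F$, at least $N/(2m^2)$ pairs satisfy $|\Delta(z)|\ge b$ for all $z\in I'\times V'$. By \eqref{choice}, both variations in (iii) are at least
\[
\frac{N}{2m^2}\,\phi(b)\ge\frac{c\,\phi(b)}{4m^2a^2}=\frac{cw^2}{16m^6}\,\frac{\phi(b)}{b^2}\ge m.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\HH$ be separable with $\dim\HH\ge3$, let $s$ be a continuous consistent selection rule, and let $\phi$ be a superquadratic gauge. For every {\bf Black-Box Algorithm} there is $f\in\mathcal S$ with the following property, where $x^*:=s(\argmin f)$. Almost surely, either $x^*$ is not a weak accumulation point of $(x^k)_{k\in\NN}$, or
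\begin{equation}\label{infinite}
\Var_\phi(x^k)=\infty\qquad\text{and}\qquad\Var_\phi\big(\|x^k-x^*\|^2\big)=\infty .
\end{equation}
If, for every function in $\mathcal S$, the selected minimizer is almost surely a weak accumulation point of the iterates, then $f$ can be chosen with a unique minimizer, and \eqref{infinite} holds almost surely.
\end{theorem}

\begin{proof}
Let $P^1$ be any position with $L=\varnothing$. For $m\ge2$, choose a refinement $Q^m$ of $P^{m-1}$ with $\pi(Q^m)\le\underline\pi(P^{m-1})+1/m$. Every refinement of $Q^m$ refines $P^{m-1}$, so $\underline\pi(Q^m)\ge\pi(Q^m)-1/m$. Lemma \ref{phase}, applied to $Q^m$ and $m$, gives a position $P^m$ with data $(I^m,V^m,L^m)$ and an event $F^m$ such that
\begin{equation}\label{Fm}
\PP(F^m)\ge\pi(Q^m)-6/m .
\end{equation}
The lists of these positions determine a chain. Let $f$ and $Z=\{t\}\times K$ be given by \eqref{hard}. The chain is regular by Lemma \ref{phase}(i).

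The sets $L^m$ increase and the discs $V^m$ decrease. The compact sets $\conv(V^m\cup L^m)$ decrease to $K$, and hence converge to $K$ in the Hausdorff distance. Thus $L^m\subseteq K$ for every $m$, and \eqref{inV} together with continuity gives $s_t(K)\in V^m$. So the chain is admissible for every $Q^m$, and \eqref{Fm} implies
\[
\PP(\mathcal G)\le\pi(Q^m)\le\PP(F^m)+6/m .
\]
Let $F^\infty$ be the event that infinitely many $F^m$ occur. Then $\PP(F^\infty)\ge\limsup_m\PP(F^m)\ge\PP(\mathcal G)$.

The point $x^*$ belongs to all the sets $I^m\times V^m$, whose diameters tend to $0$. By Lemma \ref{phase}(ii), this gives $F^\infty\subseteq\mathcal G$. Consequently, $\PP(\mathcal G\setminus F^\infty)=0$. By Lemma \ref{phase}(iii), \eqref{infinite} holds on $F^\infty$. Since $E$ is finite-dimensional, $\mathcal G$ occurs whenever $x^*$ is a weak accumulation point of the iterates. This proves the first assertion.

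Under the additional hypothesis, $\pi(P)=1$ for every position, so we may take $Q^m=P^{m-1}$. Then every $L^m$ is empty, and $Z=\bigcap_m(I^m\times V^m)$ is a singleton.
\end{proof}

\begin{corollary}\label{nofejer}
Let $\HH$ and $s$ be as in Theorem \ref{main}. Suppose that a {\bf Black-Box Algorithm} converges weakly to $s(\argmin f)$, almost surely, for every $f\in\mathcal S$. Then there is $f\in\mathcal S$ with a unique minimizer on which, almost surely, the iterates and the squared errors have infinite $p$-variation for all $p\in(0,2)$. In particular, the iterates have infinite length and are not quasi-Fej\'er monotone.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\phi(r)=r^2\log(e+1/r)$. A sequence of finite $p$-variation is bounded, and for $p<2$ we have $\phi(r)=O(r^p)$ on bounded intervals. So infinite $\phi$-variation implies infinite $p$-variation.
\end{proof}

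\begin{remark}
Take $\HH=\RR^3$, $A_1=\nabla f$ and $A_2=B=0$. {\bf Method 1} of \cite{BH} is then the gradient method with stepsize $(1-\bar\delta)\alpha_{-1}\le1$. It is Fej\'er monotone, and it has finite length for every $f\in\mathcal S$ by \cite{BoD}. Corollary \ref{nofejer} gives an $f$ on which {\bf Method 2} converges to the same unique solution but has neither property.
\end{remark}

\subsection{Convergence of Methods 3 and 4}

We return to the general problem \eqref{problem}, and write $x^*:=\Pi_Z(x^0)$ and $d:=\|x^*-x^0\|$. Items (i) and (ii) of the next lemma appear in \cite{BH} for uniformly continuous $A_2$. We include proofs because we assume only continuity.

\begin{lemma}\label{cuts}
{\bf(i)} The backtracking \eqref{test} terminates at every $x\in\HH$.

\noindent{\bf(ii)} $Z\subseteq\Tau(x)$ for every $x\in\HH$.

\noindent{\bf(iii)} If $z^k\to x$ and $x\in\Tau(z^k)$ for all $k$, then $x\in Z$.
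\end{lemma}

\begin{proof}
We first show that $x\in Z$ whenever $z^k\to x$, $\gamma_k\to0$, and \eqref{test} fails at $z^k$ with stepsize $\gamma_k>0$ for every $k$. By Proposition \ref{facts}(ii), the points $\hat z^k:=J_{\gamma_kB}(z^k-\gamma_kAz^k)$ converge. Failure of \eqref{test} implies
\[
\delta\|z^k-\hat z^k\|\le\gamma_k\|A_2z^k-A_2\hat z^k\|.
\]
The right-hand side tends to $0$, so $\hat z^k\to x$. The same inequality and the continuity of $A_2$ then give $(z^k-\hat z^k)/\gamma_k\to0$. Passing to the limit in $(z^k-\hat z^k)/\gamma_k-Az^k\in B\hat z^k$, we get $x\in Z$.

(i) If every trial stepsize failed at $x$, then $x\in Z$ by the preceding paragraph. But then $\bar x=x$ and the first trial succeeds.

(ii) Let $z\in Z$ and $v:=x-\bar x-\alpha(A_2x-A_2\bar x)$. We have $v/\alpha-A_1x\in(A_2+B)\bar x$ and $-A_1z\in(A_2+B)z$. Monotonicity and cocoercivity give
\begin{align*}
\la v,z-\bar x\ra&\le\alpha\la A_1x-A_1z,z-\bar x\ra\\
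&\le\alpha\big(\|A_1x-A_1z\|\,\|x-\bar x\|-\beta\|A_1x-A_1z\|^2\big)\le\frac{\alpha}{4\beta}\|x-\bar x\|^2\le\bar\delta\|x-\bar x\|^2 .
\end{align*}

(iii) Along a subsequence, $\alpha(z^k)$ either tends to $0$ or equals a constant $\alpha$. In the first case, apply the first paragraph with $\gamma_k=\alpha(z^k)/\theta$. In the second case, put $\bar x:=J_{\alpha B}(x-\alpha Ax)$ and define $v$ as in (ii). Passing to the limit in \eqref{test} and in $x\in\Tau(z^k)$ gives
\[
(1-\delta)\|x-\bar x\|^2\le\la v,x-\bar x\ra\le\bar\delta\|x-\bar x\|^2.
\]
Hence $\bar x=x$, and $x\in Z$.
\end{proof}

\begin{proposition}\label{quadratic}
The sequence generated by {\bf Method 3} converges strongly to $x^*$, and its $2$-variation is at most $d^2$.
\end{proposition}

\begin{proof}
The iterates are the projections of $x^0$ onto nested sets containing $Z$. Hence $\|x^k-x^0\|\le d$, and Proposition \ref{facts}(i) gives
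\[
\|x^l-x^k\|^2\le\|x^l-x^0\|^2-\|x^k-x^0\|^2\qquad(l\ge k).
\]
This proves the bound on the variation and shows that the sequence is Cauchy. Its limit lies in every $\Tau(x^k)$, and so in $Z$ by Lemma \ref{cuts}(iii). As the limit is within distance $d$ of $x^0$, it equals $x^*$.
\end{proof}

\begin{theorem}\label{plane}
Let $\HH=\RR^2$. Then {\bf Method 4} is well defined, and its iterates converge to $x^*$ and have finite length.
\end{theorem}

\begin{proof}
By Lemma \ref{cuts} and the density of $(q^i)_{i\in\NN}$, the sets $O_k$ decrease to $Z$. The argument of Proposition \ref{quadratic} then gives $y^k\to x^*$. Put $\rho_j:=\|x^j-x^0\|$. We consider two cases.

\noindent{\bf(a)} Suppose that $Z$ has nonempty interior. The points $q^i$ that belong to $Z$ are dense in $Z$, so for each $j$ test (T1) holds for all large $k$. For large $j$, test (T2) cannot hold, because $Z\subseteq O_k$. For those $j$,
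\[
\|x^j-x^*\|^2\le d^2-\rho_j^2\le4^{-j},
\]
and so the length is finite.

\noindent{\bf(b)} Suppose that $Z$ is contained in a line. Then (T1) never holds, while for each $j$ test (T2) holds for all large $k$. For $j\ge\max\{d,1\}$, the triangle with vertices $x^j,x^{j+1},x^*$ lies in $O_{k_j}\cap\BB[x^0;j]$, so its area is at most $16^{-j}$. The vertex opposite a longest side is therefore within $\eta_j:=\sqrt2\cdot4^{-j}$ of that side.

If this vertex is $x^j$, then $\rho_{j+1}\le\rho_j+\eta_j$, because $[x^{j+1},x^*]\subseteq O_{k_{j+1}}$. Hence
\[
\|x^{j+1}-x^j\|^2\le\rho_{j+1}^2-\rho_j^2\le2d\eta_j.
\]
If the vertex is $x^*$, then $d\le\rho_{j+1}+\eta_j$, because $[x^j,x^{j+1}]\subseteq\BB[x^0;\rho_{j+1}]$. Hence
\[
\|x^{j+1}-x^*\|^2\le d^2-\rho_{j+1}^2\le2d\eta_j.
\]
In these two cases, and also when the vertex is $x^{j+1}$, the point $x^{j+1}$ is within $\varepsilon_j:=\eta_j+\sqrt{2d\eta_j}$ of $[x^j,x^*]$. Therefore
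\[
\|x^{j+1}-x^j\|\le\|x^j-x^*\|-\|x^{j+1}-x^*\|+2\varepsilon_j .
\]
Since $\sum_j\varepsilon_j<\infty$, summing over $j$ completes the proof.
\end{proof}

\begin{corollary}\label{dichotomy}
Let $\HH$ be separable. Consider the {\bf Black-Box Algorithms} that converge strongly to $\Pi_{\argmin f}(x^0)$, almost surely, for every $f\in\mathcal S$.

\noindent{\bf(i)} Let $\dim\HH\ge3$ and let $\phi$ be a gauge. One of these algorithms has almost surely finite $\phi$-variation for every $f\in\mathcal S$ if and only if $\phi(r)=O(r^2)$ as $r\downarrow0$.

\noindent{\bf(ii)} One of these algorithms has almost surely finite length for every $f\in\mathcal S$ if and only if $\dim\HH\le2$. The same holds with quasi-Fej\'er monotonicity in place of finite length.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{main}. Sufficiency in (i) follows from Proposition \ref{quadratic}. Sufficiency in (ii) follows from Theorem \ref{plane} in dimension two. In dimension one, the iterates of {\bf Method 3} are projections of $x^0$ onto nested intervals, so they form a bounded monotone sequence.
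\end{proof}

\begin{remark}\label{steiner}
Theorem \ref{main} fails without consistency. In $\RR^n$, consider the Steiner point
\[
\operatorname{st}(C):=n\int\sigma_C(v)\,v\,d\mu(v),
\]
where $\sigma_C$ is the support function of $C$ and $\mu$ is the uniform probability measure on the unit sphere. It is a continuous selection rule. Suppose that $Z$ is bounded, and define $O_k$ as in \eqref{outer} from a dense sequence in $\RR^n$. These closed convex sets decrease to $Z$, so they are compact from some index $k'$ on. Then $\operatorname{st}(O_k)\to\operatorname{st}(Z)$ and
\[
\sum_{k\ge k'}\|\operatorname{st}(O_{k+1})-\operatorname{st}(O_k)\|\le n\int(\sigma_{O_{k'}}-\sigma_Z)\,d\mu<\infty .
\]
This telescoping estimate is due to Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}, who used it to chase nested convex bodies.
\end{remark}

\section{Concluding Remarks}\label{sec5}

We have shown that, in dimension at least three, no black-box algorithm can always find the solution prescribed by a continuous consistent rule while remaining quasi-Fej\'er monotone or having finite length. The loss of the Fej\'er property between {\bf Method 1} and {\bf Method 2} of \cite{BH} is thus caused by the selection itself. It cannot be repaired by more memory, by randomization, or by selecting with another strictly convex norm or Bregman distance. For the best approximation solution, finite quadratic variation is exactly what can be guaranteed in these dimensions.

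The lower bound is a worst-case statement. The function depends on the algorithm, and we have shown only that its gradient is Lipschitz. The theorem does not address restricted classes such as semialgebraic problems. It also remains to determine which consistent rules, besides the Euclidean projection, admit finite quadratic variation in general or finite length in the plane.

\end{document}
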